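\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title[Halfspace depth and marginal distributions]{Halfspace depth can miss everything but the tails of a marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, once suitable bounded variables are adjoined, a distribution can be changed arbitrarily away from its tails with no effect on the joint halfspace depth. We also find the exact limits of this phenomenon in every dimension. In particular, the depth in $\R^d$ determines the probability of each halfspace up to a factor of $d$, and this factor is optimal.
\end{abstract}

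\maketitle

Let $P$ be a finite Borel measure on $\R^d$. The halfspace depth of \citet{Tukey1975} assigns to a point $x\in\R^d$ the number
\[
D(x;P)=\inf\{P(H)\colon H \mbox{ is a closed halfspace},\ x\in H\}.
\]
Many nonparametric methods describe, compare or classify multivariate distributions through this function alone \citep{Donoho_Gasko1992,Liu_etal1999,Li_etal2012}. Their scope depends on how much of $P$ the depth retains.

Sometimes nothing is lost. This is the case for finitely supported measures \citep{Struyf_Rousseeuw1999,Koshevoy2002}, and under regularity conditions on the depth contours \citep{Kong_Zuo2010,Nagy_etal2019}. On the other hand, \citet{Nagy2018} found two different $1/2$-stable laws with the same depth. \citet{Laketa_Nagy2022} then asked what can still be recovered, and obtained information about the support and the atoms of a general measure. These results leave open how large the ambiguity can be, and whether it affects such features as the mean of one variable or the dependence between two.

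Here we answer both questions. By the \emph{marginal} of a distribution on $\R^{k+m}$ we mean the law of its first $k$ coordinates. Our main result is that a single depth function can be compatible with every marginal that has prescribed tails.

\begin{theorem}\label{T1}
Let $0<w<1$, and let $\rho$ be a measure on $\R^k$ of total mass $1-w$. Let $K$ be a compact subset of the interior of the convex hull of the support of $\rho$, with $\rho(K)>0$. There is an integer $m$ and, for every probability measure $\mu$ on $K$, a distribution $P_\mu$ on $\R^k\times[-1,1]^m$ with marginal $\rho+w\mu$, such that the function $D(\cdot\,;P_\mu)$ on $\R^{k+m}$ does not depend on $\mu$.
\end{theorem}

For example, fix any ball in $\R^k$. All distributions that agree with the standard normal law outside that ball are marginals of distributions with one and the same depth. To see this, let $\rho$ be the normal law restricted to the complement of the ball, and let $K$ be a larger ball. If instead $\rho$ has compact support, then so do all $P_\mu$. Hence the depth determines neither the mean, nor the covariance, nor the independence of two coordinates, even for bounded random vectors.

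The number $m$ cannot be bounded in advance, because in a fixed dimension the depth always retains some information.

\begin{theorem}\label{T2}
Let $P,Q$ be probability distributions on $\R^d$, $d=k+m$, with the same depth, and let $P',Q'$ be their marginals.
\begin{enumerate}
\item[(i)] For every halfspace $H$,
\[
P(H)\le d\,Q(H)\qquad\mbox{and}\qquad |P(H)-Q(H)|\le\frac{d-1}{d+1}.
\]
\item[(ii)] For every $y\in\R^k$ we have $D(y;P')\le(m+1)\,D(y;Q')$.
\end{enumerate}
\end{theorem}

These bounds follow quickly from the centerpoint argument of \citet{Rado1946}. The next theorem shows that they are exact. It also identifies the fraction of a marginal that $m$ additional variables can conceal, which turns out not to depend on $k$.

\begin{theorem}\label{T3}
Let $k,m\ge1$ and $0<w<m/(m+2)$. There is a measure $\rho$ on $\R^k$ and, for every probability measure $\mu$ on $(0,1)^k$, a distribution $P_\mu$ on $\R^{k+m}$ with marginal $\rho+w\mu$, such that neither the function $D(\cdot\,;P_\mu)$ nor the law of $D(X;P_\mu)$ for $X\sim P_\mu$ depends on $\mu$.

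For $w>m/(m+2)$, no $\rho$ admits such a family with a common depth. None of the three constants in Theorem~\ref{T2} can be decreased.
\end{theorem}

We prove Theorem~\ref{T2} first, then Theorem~\ref{T3}, and finally Theorem~\ref{T1}.

\begin{proof}[Proof of Theorem~\ref{T2}]
For $\alpha>0$ let $\mathcal C_\alpha$ be the family of compact convex sets of $P$-measure greater than $1-\alpha$. A point common to all of them has depth at least $\alpha$, since the complement of a closed halfspace of measure less than $\alpha$ contains a member of $\mathcal C_\alpha$.

(i) Let $H$ be closed, and write $p=P(H)$ and $q=Q(H)$. Suppose that $p>0$, and put $\alpha=\min\{p/d,1/(d+1)\}$. Any $d+1$ members of $\mathcal C_\alpha\cup\{H\}$ meet in a set of positive measure. By Helly's theorem $H$ contains a point of depth at least $\alpha$, so
\[
q\ge\min\{p/d,\,1/(d+1)\}.
\]
By monotone limits the same holds for open halfspaces. This gives $p\le dq$ if $p\le d/(d+1)$. If $p>d/(d+1)$, apply the inequality to the complement of $H$, with $P$ and $Q$ exchanged. We get $1-p\ge(1-q)/d$, and again $q\ge1-d(1-p)\ge p/d$. Adding $p\le dq$ and $1-q\le d(1-p)$ yields the bound on $p-q$.

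(ii) Suppose that $a=D(y;P')>0$, and put $\alpha=a/(m+1)$. Any $m+1$ members of $\mathcal C_\alpha$ meet in a compact convex set of measure greater than $1-a$. Its projection to $\R^k$ contains $y$, as otherwise a closed halfspace containing $y$ would have $P'$-measure less than $a$. Helly's theorem in $\{y\}\times\R^m$ now provides a point $x$ of this flat with $D(x;P)\ge\alpha$. Thus $D(y;Q')\ge D(x;Q)\ge\alpha$.
\end{proof}

Our constructions use the mechanism behind the cubical depth contours in \citet{Nagy2018}. If heavy-tailed mass runs parallel to a hyperplane, then any tilt of the hyperplane captures a comparatively large part of it. We need a version that is stable under bounded perturbations. From now on $0<\gamma\le1/2$, and $S$ is a Pareto random variable with
\[
T(t)=\PP(S\ge t)=\max\{1,t\}^{-\gamma}\quad\mbox{for }t\in\R.
\]

\begin{lemma}\label{L1}
Let $\mathcal L$ be a finite set of non-zero vectors in a Euclidean space, with $\max_{\ell\in\mathcal L}\ell\tr x>0$ for all $x\ne0$. For $u\ne0$ let $\angle(u)$ be the smallest angle between $u$ and a member of $\mathcal L$. Let $\alpha>0$, and let $\Theta$ be a bounded random vector such that
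\begin{enumerate}
\item[(a)] $\PP(\ell\tr\Theta>0)=\PP(\ell\tr\Theta\ge1)=\alpha$ for all $\ell\in\mathcal L$;
\item[(b)] $\PP(u\tr\Theta>0)>\alpha$ whenever $\angle(u)>0$;
\item[(c)] $\PP(\ell\tr\Theta=0,\ e\tr\Theta>0)>0$ for all $\ell\in\mathcal L$ and all unit vectors $e\perp\ell$.
\end{enumerate}
For every $b>0$ there are $c,\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$, $W$ is a random vector with $\|W\|\le b$, and $S$ is independent of $(\Theta,W)$, then $X=S\Theta+W$ satisfies
\[
\PP(u\tr X\ge u\tr x)\ge G(x)+c\,\angle(u)\,(1+\|x\|)^{-\gamma}
\]
for all $x$ and all $u\neq0$, where
\[
G(x)=\min_{\ell\in\mathcal L}\PP(\ell\tr\Theta>0,\ \ell\tr X\ge\ell\tr x).
\]
\end{lemma}

\begin{proof}
The positive constants $C,c_1,c_2,\dots$ depend only on $\mathcal L$, $b$ and the law of $\Theta$. The value of $C$ may change from line to line. Put $R=1+\|x\|$. On the event $A_\ell=\{\ell\tr\Theta>0\}$ let $t_\ell=\ell\tr(x-W)/\ell\tr\Theta$, so that
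\[
G(x)=\min_{\ell\in\mathcal L}\EE[T(t_\ell);A_\ell].
\]
By (a), $\max\{1,t_\ell\}$ lies between two constant multiples of $1+(\ell\tr x)_+$. Choosing the $\ell$ that maximizes $\ell\tr x$, we obtain
\begin{equation}\label{Gupper}
G(x)\le\alpha\,T(c_1R)\le\alpha\,(c_1R)^{-\gamma}.
\end{equation}

The assertion is trivial if $\angle(u)=0$. Suppose next that, after multiplication by a positive number, $u=\ell+\eps e$, where $e\perp\ell$ is a unit vector and $0<\eps<\eps_0$. The small constant $\eps_0$ will not depend on $\gamma$. On $A_\ell$ we have $u\tr\Theta\ge1/2$. There the inequality $u\tr X\ge u\tr x$ reads $S\ge t'$, where
\[
t'=u\tr(x-W)/u\tr\Theta,\qquad |t'-t_\ell|\le C\eps R.
\]
If $1+(\ell\tr x)_+\le c_2R$ with $c_2$ small enough, then $t'\le c_1R$, and \eqref{Gupper} gives $\EE[T(t');A_\ell]\ge G(x)$. Otherwise $\max\{1,t_\ell\}\ge R/C$, and the mean value theorem gives $T(t')\ge T(t_\ell)-C\eps R^{-\gamma}$. In both cases
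\[
\PP(u\tr X\ge u\tr x,\ \ell\tr\Theta>0)\ge G(x)-C\eps R^{-\gamma}.
\]
By (c), the boundedness of $\Theta$ and compactness, the event $\{\ell\tr\Theta=0,\ e\tr\Theta\ge c_3\}$ has probability at least $c_3$ for every $e$. On this event, $S\ge CR/\eps$ implies $u\tr X\ge u\tr x$. Since $\gamma\le1/2$,
\[
\PP(u\tr X\ge u\tr x,\ \ell\tr\Theta=0)\ge c_4\,\eps^{1/2}R^{-\gamma}.
\]
As $\angle(u)\le C\eps$, the sum of the last two bounds proves the assertion if $\eps_0$ is small.

The unit vectors not covered so far form a compact set on which $\angle(u)>0$. By (b), they all satisfy $\PP(u\tr\Theta\ge c_5)\ge\alpha+c_5$. Hence
\[
\PP(u\tr X\ge u\tr x)\ge(\alpha+c_5)(CR)^{-\gamma}.
\]
For small $\gamma$ this exceeds the right-hand side of \eqref{Gupper} by at least $c_5R^{-\gamma}/2$.
\end{proof}

We apply the lemma to a configuration whose depth contours are simplices. Let $n\ge2$, let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$, and put
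\[
E_n=\{z\in\R^{n+1}\colon z_0+\dots+z_n=0\},\qquad g(z)=\max_iz_i.
\]
Define $\ell_i\in E_n$ by $\ell_i\tr z=z_i$ for $z\in E_n$, and let $f_i=e_i-n^{-1}\sum_{j\ne i}e_j$. For $0<\eta<1$, let $\Theta^\circ$ be the random vector in $E_n$ with
\[
\PP(\Theta^\circ=e_i-e_j)=\frac{1-\eta}{n(n+1)}\quad\mbox{for }i\ne j,\qquad
\PP(\Theta^\circ=f_i)=\frac{\eta}{n+1}.
\]
It satisfies (a)--(c) with $\mathcal L=\{\ell_0,\dots,\ell_n\}$ and $\alpha=1/(n+1)$. Indeed, each of its values has exactly one positive coordinate, equal to $1$, which gives (a). For non-zero $u\in E_n$ there are at least $n$ ordered pairs with $u_i>u_j$, and at least one index with $u\tr f_i>0$. Both counts are minimal only if one coordinate of $u$ is positive and the others are equal, that is, if $\angle(u)=0$. This gives (b). Finally, the vectors $\pm(e_i-e_j)$ with $i,j\ne l$ span $\{z\in E_n\colon z_l=0\}$, which gives (c).

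For $0<y\le1/n$ put $W(y)=y\sum_{l\ne i,j}(e_j-e_l)$ if $\Theta^\circ=e_i-e_j$, and $W(y)=0$ if $\Theta^\circ=f_i$. The vector $Z=S\Theta^\circ+W(y)$ then satisfies
\begin{equation}\label{signs}
Z_l=S\ \mbox{ if }\Theta^\circ_l>0,\qquad Z_l=-y\ \mbox{ if }\Theta^\circ_l=0,\qquad Z_l\le-y\ \mbox{ if }\Theta^\circ_l<0.
\end{equation}
The depth will depend only on the positive coordinate of $Z$, which leaves $y$ free.

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $n=m+1$ and $\alpha=1/(n+1)$. We work in the space $E_n\times\R^{k-1}$ of dimension $k+m$, in linear coordinates such that the first $k$ coordinates of $(z,z')$ are $(-z_0,z')$. The depth is invariant under invertible linear maps, so we may assume that $\mu$ lives on $(0,1/n)^k$. Let $e'_l$ be the standard basis vectors of $\R^{k-1}$, and let $\mathcal L$ consist of all $(\ell_i,0)$ and $(0,\pm e'_l)$.

Take $\eta$ small, and extend $\Theta^\circ$ to $\Theta=(\Theta^\circ,\Theta')$ as follows. For $k=1$ this step is void.
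\begin{itemize}
\item If $\Theta^\circ=\pm(e_i-e_0)$, let $\Theta=\pm(e_i-e_0,U)$, with $U$ independent and uniform on $[1,2]^{k-1}$.
\item Within the event $\Theta^\circ=\pm(e_1-e_2)$, give probability $\eta\alpha$ to each of the values $\Theta=\pm(e_1-e_2,e'_l)$.
\item In all remaining cases let $\Theta'=0$.
\end{itemize}
The first case has probability $2(1-\eta)\alpha$, so (a) holds. We know (b) for directions $(u,0)$, so consider $(u,v)$ with $v\ne0$. By symmetry, the first case contributes exactly $(1-\eta)\alpha$ to $\PP((u,v)\tr\Theta>0)$. If $u=0$, the second case contributes $\eta\alpha$ for each non-zero coordinate of $v$. If $u\ne0$, some $(f_i,0)$ contributes $\eta\alpha$, and one of the values $\pm(e_1-e_2,0)$, $\pm(e_1-e_2,e'_l)$ contributes a further positive amount. This proves (b).

For (c), it suffices that each hyperplane $\ell^\perp$ be positively spanned by the values that $\Theta$ takes in it. For $(\ell_0,0)$ use $(e_i-e_j,0)$ with $i,j\ge1$, and $\pm(e_1-e_2,e'_l)$. For $(\ell_i,0)$ with $i\ge1$ use $\pm(e_j-e_0,U)$ with $j\ne0,i$. For $(0,\pm e'_l)$ use all $(f_i,0)$, and $\pm(e_1-e_2,e'_j)$ with $j\ne l$.

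As $\eta\to0$, the probability of $\{\Theta^\circ_0=0,\ \Theta'=0\}$ tends to $(n-1)/(n+1)=m/(m+2)$. Fix $\eta$ so that it exceeds $w$, and select a subevent $A$ of probability $w$ by independent randomization. On $A$, let $V$ be an independent draw from $\mu$. Off $A$, let $V=(1/n,0,\dots,0)$. With $S$ independent of all these variables, define $P_\mu$ as the law of
\[
X=S\Theta+\bigl(W(V_1),V_2,\dots,V_k\bigr).
\]
By \eqref{signs}, the first $k$ coordinates of $X$ equal $V$ on $A$. Off $A$, the vector $X$ does not involve $\mu$. The marginal is therefore $\rho+w\mu$ for a fixed measure $\rho$.

The perturbation of $S\Theta$ is bounded uniformly in $\mu$. By Lemma~\ref{L1}, a single value of $\gamma$ gives $D(x;P_\mu)\ge G(x)$ for all $x$ and $\mu$. For each $\ell\in\mathcal L$,
\begin{equation}\label{noleak}
\ell\tr X=S\,\ell\tr\Theta\ge1\ \mbox{ if }\ell\tr\Theta>0,\qquad \ell\tr X<1\ \mbox{ otherwise}.
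\end{equation}
Hence $G$ does not depend on $\mu$. If $G(x)<\alpha$, the minimum that defines $G(x)$ is attained at some $\ell$ with $\ell\tr x>1$, and then $\PP(\ell\tr X\ge\ell\tr x)=G(x)$. If $G(x)=\alpha$, note that $x$ lies in one of the halfspaces $\{z_i\ge0\}$, each of which has probability $\alpha$ by \eqref{signs}. Thus $D(\cdot\,;P_\mu)=G$. Moreover, $G(x)$ depends only on the numbers $\max\{1,\ell\tr x\}$. By \eqref{noleak} we get $G(X)=G(S\Theta)$, whose law does not depend on $\mu$.

Conversely, suppose that a family with a common depth exists for some $w$ and $\rho$, and that part (ii) of Theorem~\ref{T2} holds with a constant $c$ in place of $m+1$. Let $H\subset\R^k$ be a closed halfspace with $y\in(0,1)^k$ on its boundary, and take $y'\in(0,1)^k\setminus H$. Then
\[
D(y;\rho)+w=D(y;\rho+w\delta_y)\le c\,D(y;\rho+w\delta_{y'})\le c\,\rho(H).
\]
Taking the infimum over $H$ gives
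\begin{equation}\label{capacity}
w\le(c-1)\,D(y;\rho).
\end{equation}
If $y$ is not an atom of $\rho$, then some hyperplane through $y$ is $\rho$-null, so $D(y;\rho)\le(1-w)/2$. It follows that $w\le(c-1)/(c+1)$. With $c=m+1$ this excludes $w>m/(m+2)$. Letting $w$ increase to $m/(m+2)$ in our construction excludes $c<m+1$.

Finally, let $k=1$ and $m=d-1$. The distributions $P_{\delta_{1/4}}$ and $P_{\delta_{3/4}}$ differ by $w$ on the halfspace $\{x_1\ge1/2\}$, and $w$ can be arbitrarily close to $(d-1)/(d+1)$. This constant is therefore optimal. So is the factor $d$, because a factor $c$ bounds the difference by $(c-1)/(c+1)$.
\end{proof}

The measure $\rho$ in this proof has very heavy tails, and they are what keeps the minimizing halfspaces from tilting towards the concealed coordinates. In Theorem~\ref{T1} the measure $\rho$ is prescribed, so another device is needed. We shall put most of $\rho$ at the apex of a cone, and the remaining mass on three parallel sections of the cone, with $\mu$ on the first. A tilt that saves mass on the first section will then capture more on the third. The next lemma supplies the sections.

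\begin{lemma}\label{L2}
Let $L\ge1$, $0<\eps<1$ and $0<a\le1$, and let $n\ge500L/\eps$ be odd. There are compactly supported probability measures $\sigma_1,\sigma_2,\sigma_3$ on $E_n$ and a compact set $B\subset E_n$ such that, with $\sigma=a\sigma_1+\eps\sigma_2+\frac\eps5\sigma_3$,
\begin{enumerate}
\item[(i)] $\sigma_1(B)\ge1-\eps$, and $D(p;\sigma)\le\eps$ for all $p\in E_n$;
\item[(ii)] $D(p;\sigma_2)\ge1/5$ for all $p\in B$;
\item[(iii)] if $f$ is an affine function, $f(p)=0$, $-2\le\lambda\le L$ and $\max_Bf\ge\lambda$, then
\[
a\,\sigma_1(f\ge L)+\eps\,\sigma_2(f\ge\lambda)+\frac\eps5\,\sigma_3(f\ge-1)\ge D(p;\sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct three unbounded random vectors, and then truncate them. Let $X_1=S\Theta^\circ+W(1/n)$ with $\eta=1/2$. Let $\Xi$ be independent of $S$ and uniform on
\[
\{z\in E_n\colon1\le|z_i|\le2\mbox{ for all }i\},
\]
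a set of positive volume because $n$ is odd. Let $X_2$ be the equal mixture of $X_1$ and $S\,\Xi$, and let $X_3$ be the equal mixture of $X_1$ and $(S-1)\,\Xi$.

We have $\PP(u\tr\Xi>0)=1/2$ for all $u\ne0$. Hence the equal mixture of $\Theta^\circ$ and $\Xi$ satisfies (a)--(c), with $\alpha$ replaced by
\[
\beta=\frac14+\frac1{2(n+1)}.
\]
Each $X_j$ is thus of the form $S\Theta+W$ treated in Lemma~\ref{L1}. Fix $\gamma$ so that the lemma applies to all three.

For $r\ge0$ put $T_j(r)=\PP(\ell_i\tr X_j\ge r)$, which does not depend on $i$, and write $\phi(t)=\gamma(1+|t|)^{-1-\gamma}$. Explicitly, $T_1=T/(n+1)$ and
\[
T_2(r)=\tfrac12T_1(r)+\tfrac14\EE\,T(r/|\Xi_0|),\qquad
T_3(r)=\tfrac12T_1(r)+\tfrac14\EE\,(1+r/|\Xi_0|)^{-\gamma}.
\]
Therefore $T_2=\beta$ on $[0,1]$, $T_2(2)<\beta$, $T_3(0)=\beta$, and almost everywhere
\begin{equation}\label{slopes}
-T_1'\le3\phi/n,\qquad -T_3'\ge\phi/8.
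\end{equation}
For $X_j$, the function $G$ of Lemma~\ref{L1} is $T_j\circ g$.

Call $u$ \emph{normalized} if $\max\{u\tr z\colon g(z)\le1\}=1$. Then $u\tr z\le g(z)$ for all $z$, and for each $r\ge0$ some $z$ satisfies $u\tr z=g(z)=r$. For normalized $u$, Lemma~\ref{L1} gives
\begin{equation}\label{lower}
\PP(u\tr X_j\ge r)\ge T_j(r)+c'\angle(u)(1+r)^{-\gamma}\quad\mbox{for }r\ge0,
\end{equation}
with $c'>0$ independent of $u$ and $r$. Since $|u\tr\Xi|\le2$, for $t>0$ we also have
\[
\PP(-t\le u\tr X_3<0)\ge\frac14\PP(S-1\le t/2)\ge\frac18\int_0^t\phi.
\]
Together with \eqref{slopes} and \eqref{lower}, this shows that for all $r,\theta\ge0$
\begin{equation}\label{gain}
\PP(u\tr X_3\ge r-\theta)-T_3(r)\ge\frac18\int_{r-\theta}^r\phi\ge\frac18\int_r^{r+\theta}\phi.
\end{equation}

Let $M=\eps^{-1/\gamma}$ and $B=\{g\le M\}$. Define $\sigma_1,\sigma_2,\sigma_3$ as the laws of $X_1$, $4MX_2$ and $X_3$ conditioned on $S\le N$, where $N>M$ will be taken large. Conditioning changes any probability by at most $\zeta=N^{-\gamma}$. Since $g(X_1)=S$, we have $\sigma_1(B)\ge1-\eps$. For $p\in E_n$ and $r=g(p)$, one of the halfspaces $\{z_i\ge r\}$ contains $p$, so
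\begin{equation}\label{Dupper}
D(p;\sigma)\le aT_1(r)+\eps T_2\Bigl(\frac r{4M}\Bigr)+\frac\eps5T_3(r)+3\zeta.
\end{equation}
For large $N$ this is at most $\eps$, which proves (i). By Lemma~\ref{L1}, every closed halfspace that meets $B$ has $\sigma_2$-measure at least $\beta-\zeta$, which proves (ii).

It remains to prove (iii). If $f\equiv0$, then $\lambda\le0$, and (iii) follows from (i). Otherwise write $f(z)=(u\tr z-t)/\theta$, with $u$ normalized and $\theta>0$. Then $t=u\tr p\le r$. Put
\[
\Gamma=\PP(u\tr X_3\ge t-\theta)-T_3(r).
\]
By \eqref{slopes}, \eqref{gain} and the monotonicity of $\phi$ on $[0,\infty)$,
\[
T_1(r)-T_1(r+L\theta)\le\frac{3L}n\int_r^{r+\theta}\phi\le\frac{24L}n\,\Gamma\le\frac\eps{10}\,\Gamma.
\]
By \eqref{lower}, the left-hand side of (iii) is at least
\[
aT_1(r+L\theta)+\eps\beta+\frac\eps5\bigl(T_3(r)+\Gamma\bigr)-3\zeta.
\]
Comparison with \eqref{Dupper} shows that (iii) holds unless
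\begin{equation}\label{exceptional}
\Bigl(\beta-T_2\Bigl(\frac r{4M}\Bigr)\Bigr)+\frac\Gamma{10}\le\frac{6\zeta}\eps.
\end{equation}

Assume \eqref{exceptional}. We write $o(1)$ for quantities that tend to zero as $N\to\infty$, uniformly over all such $f$, $p$ and $\lambda$. Both terms on the left of \eqref{exceptional} are non-negative. The first forces $r\le8M$ for large $N$. Then $\Gamma=o(1)$ implies $r-t+\theta=o(1)$ by \eqref{gain}, and $u=\ell_i+o(1)$ for some $i$ by \eqref{lower}. The condition $\max_Bf\ge-2$ gives $t\le M+2\theta$. Hence the interval $I=[t-\theta,t+L\theta]$ has length $o(1)$ and lies in $[-1/(4n),2M]$.

We estimate the densities of $u\tr z$ on $I$. Given $(\Theta,W)$ with $u\tr\Theta\ne0$, the variable $u\tr(S\Theta+W)$ has, on its range, the density
\[
\tau\mapsto\gamma\,|u\tr\Theta|^\gamma\,|\tau-u\tr W|^{-1-\gamma}.
\]
Conditioning on $S\le N$ shortens the range and multiplies the density by $1+o(1)$. For $\sigma_1$ and $\sigma_2$ there are three cases.
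\begin{itemize}
\item If $\Theta_i<0$, the range lies below $-1/(2n)$, and so misses $I$.
\item If $\Theta_i=0$, then $u\tr W\le-1/(2n)$ and $u\tr\Theta=o(1)$. The density on $I$ is $o(1)$.
\item If $\Theta_i>0$, the range for $\sigma_2$ lies above $3M$, and so misses $I$. For $\sigma_1$ this case has probability $1/(n+1)$, and $u\tr\Theta=1+o(1)$, $u\tr W=o(1)$. The conditional density on $I$ is at most $(3+o(1))\phi(t)$.
\end{itemize}
Since $\phi(t)\ge\phi(2M)>0$, for large $N$ the density of $u\tr z$ under $\sigma_1+\sigma_2$ is at most $5\phi(t)/n$ on $I$. For $\sigma_3$ we use only the component $(S-1)\,\Xi$. As $1/2\le|u\tr\Xi|\le2$, for large $N$ it contributes at $\tau\in I$ a density of at least
\[
\frac\gamma4\,\EE\,|u\tr\Xi|^\gamma\bigl(|u\tr\Xi|+|\tau|\bigr)^{-1-\gamma}\ge\frac{\phi(\tau)}{16}\ge\frac{\phi(t)}{20}.
\]
Consequently, the left-hand side of (iii) is at least
\begin{multline*}
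\sigma(f\ge0)-(\sigma_1+\sigma_2)(0\le f<L)+\frac\eps5\,\sigma_3(-1\le f<0)\\
\ge\sigma(f\ge0)+\theta\,\phi(t)\Bigl(\frac\eps{100}-\frac{5L}n\Bigr)\ge D(p;\sigma).
\end{multline*}
Any sufficiently large $N$ therefore works for all $f$, $p$ and $\lambda$ at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $h(v)=\max_{y\in K}v\tr y$. By the assumption on $K$, there is $\kappa>0$ such that $\rho\{y\colon v\tr y>h(v)+\kappa\}$ is positive for all unit vectors $v$. This quantity is lower semicontinuous in $v$, so it is bounded below by some $\delta>0$. Put
\[
J=2+\frac{\operatorname{diam}K}\kappa,\qquad L=2J^2,\qquad \eps=\min\{\delta,\rho(K)/3\},\qquad a=w+\eps.
\]
Take $n$, $B$, $\sigma_1,\sigma_2,\sigma_3$ and $\sigma$ from Lemma~\ref{L2}. Let $\rho_0$ be the normalized restriction of $\rho$ to $K$, and $\sigma_B$ the normalized restriction of $\sigma_1$ to $B$. Since $a\sigma_1(B)\ge w$, the measure $a\sigma_1-w\sigma_B$ is non-negative, and its mass is $\eps$.

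We work with points $(y,s,z)\in\R^k\times\R\times E_n$, so that $m=n+1$. For a measure $\nu$ on $E_n$, let $[\nu]_s$ be its image under $p\mapsto(s,sp)$. Define
\begin{multline*}
P_\mu=\Bigl(\rho-\frac{11\eps}5\rho_0\Bigr)\otimes\delta_{(0,0)}+w\,\mu\otimes[\sigma_B]_1\\
+\rho_0\otimes\Bigl([a\sigma_1-w\sigma_B]_1+\eps[\sigma_2]_J+\frac\eps5[\sigma_3]_L\Bigr).
\end{multline*}
This is a probability measure with marginal $\rho+w\mu$. Its last $m$ coordinates are bounded, and a fixed linear map takes them into $[-1,1]^m$. We call the first summand the \emph{apex}. All other mass has $y\in K$ and $s\in\{1,J,L\}$, and on these three sections $p=z/s$ is distributed according to $a\sigma_1$, $\eps\sigma_2$ and $\frac\eps5\sigma_3$.

Call a halfspace
\[
H=\{(y,s,z)\colon v\tr y+bs+u\tr z\ge t\}
\]
\emph{neutral} if $v=0$, or if $H$ is disjoint from $K\times\{1\}\times B$. The probability of a neutral halfspace does not depend on $\mu$. Let $D^*(x)$ be the infimum of these probabilities over all neutral halfspaces that contain $x$. We show that $D(x;P_\mu)=D^*(x)$. For this it suffices to prove that
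\begin{equation}\label{goal}
P_\mu(H)\ge D^*(x)
\end{equation}
whenever $H$ is not neutral and contains $x=(\bar y,\bar s,\bar z)$. We may assume that $\|v\|=1$.

If $\bar s\le0$, decrease $b$. The halfspace still contains $x$, its probability does not increase, and eventually it misses the compact set $K\times\{1\}\times B$. Thus \eqref{goal} holds.

Let now $\bar s>0$, and put $\bar p=\bar z/\bar s$. For non-zero $e\in E_n$ and $\eta>0$, the halfspace $\{e\tr(z-s\bar p)+\eta(s-\bar s)\ge0\}$ is neutral, contains $x$, and misses the apex. Letting $\eta\to0$ and then minimizing over $e$, we find that
\begin{equation}\label{Dstar}
D^*(x)\le D(\bar p;\sigma)\le\eps.
\end{equation}
If $t\le h(v)+\kappa$, the apex alone gives $P_\mu(H)\ge\delta\ge\eps$, and \eqref{goal} follows.

We may therefore suppose that $q=t-h(v)>\kappa$. Then $q\le t-v\tr y\le Jq$ for all $y\in K$. In particular, for $y\in K$ and $s>0$,
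\begin{equation}\label{include}
(y,s,sp)\in H\qquad\mbox{whenever}\qquad u\tr p+b\ge Jq/s.
\end{equation}
Since $H$ is not neutral, there is also a point $p^*\in B$ with $u\tr p^*+b\ge q$. Put $\tau=u\tr\bar p+b$, and distinguish two cases.

Suppose that $\tau<q/J$. The halfspace $H'=\{v\tr y+\tau s\ge t\}$ contains $x$, and it contains the same part of the apex as $H$. It has no point with $y\in K$ and $0<s\le J$. Hence $H'$ is neutral, and its mass off the apex is at most $\eps/5$. By \eqref{include} and part (ii) of Lemma~\ref{L2}, the mass of $H$ on the section $s=J$ is at least
\[
\eps\,\sigma_2\{p\colon u\tr p+b\ge q\}\ge\eps\,D(p^*;\sigma_2)\ge\eps/5.
\]
Thus $P_\mu(H)\ge P_\mu(H')\ge D^*(x)$.

Suppose that $\tau\ge q/J$, and set
\[
f(p)=\frac{2(u\tr p+b)}\tau-2,\qquad \lambda=\frac{2q}\tau-2.
\]
Then $f(\bar p)=0$, $-2\le\lambda\le L$, and $f(p^*)\ge\lambda$. The condition in \eqref{include} reads $f(p)\ge2Jq/(s\tau)-2$. This threshold is at most $L$ for $s=1$, equals $\lambda$ for $s=J$, and is at most $-1$ for $s=L$. By part (iii) of Lemma~\ref{L2} and \eqref{Dstar},
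\[
P_\mu(H)\ge a\,\sigma_1(f\ge L)+\eps\,\sigma_2(f\ge\lambda)+\frac\eps5\,\sigma_3(f\ge-1)\ge D(\bar p;\sigma)\ge D^*(x).
\]
This proves \eqref{goal} in all cases.
\end{proof}

Theorem~\ref{T3} has a direct consequence for depth-based inference. Take $k=1$, and let $P=P_{\delta_{1/4}}$ and $Q=P_{\delta_{3/4}}$ be two classes in $\R^d$ with equal prior probabilities. They have the same depth regions, and each region has the same probability under both. Their DD-plot \citep{Liu_etal1999} lies on the diagonal. Every rule that uses only the values $D(x;P)$ and $D(x;Q)$, such as the population DD-classifier of \citet{Li_etal2012}, has error probability $1/2$. Yet a hyperplane separates the classes with error probability $(1-w)/2$, which can be arbitrarily close to $1/(d+1)$. By Theorem~\ref{T2}, no hyperplane does better than $1/(d+1)$ for any two classes with the same depth.

The proof of Theorem~\ref{T1} uses $O(J^2/\eps)$ additional variables, while the argument for \eqref{capacity} shows that at least $w/D(y;\rho)$ are needed, for every interior point $y$ of $K$. The joint distributions we construct are singular, and we do not settle the question of \citet{Nagy2018} of which distributions are determined by their depth. Our results suggest a companion question. If $P'$ and $Q'$ are marginals of two distributions with the same depth, then by Theorem~\ref{T2} there is a constant $C$ such that $C^{-1}Q'(H)\le P'(H)\le C\,Q'(H)$ for all halfspaces $H$. Theorem~\ref{T1} gives the converse for laws with densities that coincide outside a compact subset of the interior of their convex support. We do not know whether comparability on halfspaces alone is sufficient.

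\end{document}
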